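\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Dirs}{\mathcal{E}}

\title{\bf Rank-Three Smoothing Accelerates Nonsmooth Nonconvex Optimization of Shallow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm for finding $(\delta,\eps)$-Goldstein stationary points of functions $f(x)=\sum_i u_i(a_i^\top x)$ whose Lipschitz activations $u_i$ need be neither smooth nor convex. This class contains networks with one hidden layer and empirical risks of linear predictors. The algorithm uses $O(\delta^{-1}\eps^{-3/2})$ products with the weight matrix and its transpose, independently of the dimension and the width. The best previous dimension-free guarantee was the randomized rate $O(\delta^{-1}\eps^{-3})$, which is optimal for general Lipschitz functions. The main ingredient is a smoothing of $f$ over an ellipsoid in a three-dimensional subspace. Its gradient has a closed form, lies in the Goldstein subdifferential of $f$, and has a dimension-free Lipschitz constant. For training the hidden layer of a two-layer ReLU network under a smooth loss, we obtain the rate $O(\delta^{-1}\eps^{-3/2}+\eps^{-5/2})$. We also prove that $\delta^{-1}\eps^{-3/2}$ is optimal for $\eps\lesssim\delta$ within a class of deterministic methods that contains ours.
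\end{abstract}

\section{Introduction}

Over the past several years, a nonasymptotic theory has taken shape for the minimization of Lipschitz functions that are neither smooth nor convex. Such functions arise whenever a model contains rectified linear units, or a loss is clipped or truncated. Since a point with a small subgradient cannot be located or even approached efficiently~\cite{Zhang20,KS22}, the accepted goal is a $(\delta,\eps)$-stationary point in the sense of Goldstein~\cite{Goldstein77}. This is a point such that some convex combination of subgradients taken within distance $\delta$ has norm at most $\eps$. Randomized algorithms find one with $O(\delta^{-1}\eps^{-3})$ gradient evaluations in any dimension~\cite{Zhang20,Davis22,TZS22,CMO23}.

The black-box side of this theory is now well understood, and its conclusions are negative. Kornowski~\cite{Kor26a} showed that the rate $\delta^{-1}\eps^{-3}$ cannot be improved, even with exact gradients. Deterministic algorithms have no dimension-free guarantee~\cite{Jordan23,TianSo24}, and in fact need exponentially many queries in the dimension~\cite{Kor26b,DingYuan26}. Reducing to the smooth case does not help either, because an efficient black-box smoothing must have a smoothness constant that grows with the dimension~\cite{KS22}.

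In convex optimization, the corresponding barrier was overcome by using the formula that defines the objective. Nesterov's smoothing technique~\cite{Nesterov05} replaces the black-box rate $\eps^{-2}$ with $\eps^{-1}$. Related gains are known for a convex function composed with a smooth map~\cite{DP19}, but much less is known when the kinks themselves are nonconvex. Jordan et al.~\cite{Jordan23} showed that access to the architecture of a network makes a deterministic algorithm possible. Their bound retains the rate $\delta^{-1}\eps^{-3}$, multiplied by a factor that grows with the size of the network. Kong and Lewis~\cite{KongLewis24} gave deterministic guarantees that involve an additional modulus of nonconvexity. This leaves a basic question: can knowledge of the architecture give a \emph{faster} rate than the black-box one, with no dependence on the size of the problem? We show that for one hidden layer it can, and that no randomness is needed.

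We begin with objectives of the ridge-separable form
\begin{align}
\label{eq:ridge}
f(x)=\sum_{i=1}^n u_i(a_i^\top x),
\end{align}
where $a_i\in\R^d$ and the $u_i$ are univariate Lipschitz functions. Examples include a network with one hidden layer, viewed as a function of its input, and the empirical risk of a linear predictor under a ramp loss or a truncated absolute loss. We prove that $O(\delta^{-1}\eps^{-3/2})$ iterations suffice, each costing about as much as two gradient evaluations. As in the convex case, the exponent of $1/\eps$ is halved. The bound has no logarithmic factors, and it does not depend on $d$, on $n$, or on the number of kinks of the activations. To our knowledge, no dimension-free rate better than $\delta^{-1}\eps^{-3}$ was previously known for this class, even for randomized algorithms.

Our approach is to average $f$ over the image of the unit sphere of $\R^3$ under a matrix $Z\in\R^{d\times3}$. By a theorem of Archimedes, each unit then sees uniform noise on an interval, so that the averaged gradient can be computed exactly. We show that a suitable $Z$ smooths all the units at once, with a constant that is free of $n$ and $d$. The algorithm never computes this matrix in advance. It carries $Z$ as an additional state variable, and whenever a momentum step meets a kink that has not been smoothed enough, a rank-one update of $Z$ pays for the error.

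We then treat objectives that are only locally of the form~\eqref{eq:ridge}, among them the training loss of a two-layer ReLU network as a function of its hidden weights. For $\delta=\eps$, the number of passes over the data drops from $O(\eps^{-4})$ to $O(\eps^{-5/2})$. Finally, we prove a lower bound which shows that neither exponent in $\delta^{-1}\eps^{-3/2}$ can be improved by deterministic methods that treat the units in the way backpropagation does.

Section~\ref{sec:background} sets up the problem and introduces the smoothing. Section~\ref{sec:main} describes the algorithm and states our three main results: Theorem~\ref{thm:ridge} for ridge-separable objectives, Theorem~\ref{thm:local} for network training, and the lower bound in Theorem~\ref{thm:lower}. The proofs appear in Section~\ref{sec:proofs}, with the calculations behind four lemmas given in the appendices. Section~\ref{sec:discussion} discusses what remains open.

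\section{Background and problem formulation}
\label{sec:background}

We first specify the problems under study and the way in which cost is measured. We then explain why black-box methods and the usual smoothings fall short, and introduce the smoothing used in this paper. We write $\norm{\cdot}$ for the Euclidean norm, $\fro{\cdot}$ for the Frobenius norm, $B(x,r)$ for a closed Euclidean ball, and $\clip(t;a,b)$ for the projection of $t$ onto $[a,b]$.

\subsection{A class of optimization problems}

For a Lipschitz function $f:\R^d\to\R$ with Clarke subdifferential $\partial f$ (see~\cite{Clarke90}), the \emph{Goldstein subdifferential} is the compact convex set
\begin{align*}
\partial_\delta f(x):=\operatorname{conv}\bigcup_{y\in B(x,\delta)}\partial f(y).
\end{align*}
A point $x$ is \emph{$(\delta,\eps)$-stationary} if $\partial_\delta f(x)$ contains a vector of norm at most $\eps$. All algorithms start at the origin, and $\Delta$ denotes an upper bound on $f(0)-\inf f$. Let $A\in\R^{n\times d}$ be the matrix with rows $a_i^\top$.

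\begin{assumption}[Ridge-separable objective]
\label{ass:ridge}
The function $f$ has the form~\eqref{eq:ridge}. Each activation $u_i$ is $1$-Lipschitz, and its symmetric derivative $u_i'(t):=\lim_{s\downarrow0}\frac{u_i(t+s)-u_i(t-s)}{2s}$ exists at every $t$. For a known constant $L$, we have
\begin{align}
\label{eq:L}
\sum_{i=1}^n|a_i^\top x|\le L\norm{x}\qquad\text{for all }x\in\R^d.
\end{align}
\end{assumption}

The normalization of the activations costs nothing, since their Lipschitz constants can be absorbed into the rows. The symmetric derivative exists whenever the two one-sided derivatives do, and is needed only to define the algorithm in degenerate cases. Rows equal to zero contribute constants and are ignored.

The least $L$ satisfying~\eqref{eq:L} is the best Lipschitz constant of $f$ that is valid for every choice of activations. For a network $\sum_j c_j\phi(w_j^\top x+b_j)$ with $1$-Lipschitz $\phi$ and weight matrix $W$, one may take either of the customary bounds $\sum_j|c_j|\norm{w_j}$ and $\norm{c}\,\norm{W}_{\mathrm{op}}$. For an empirical risk with $1$-Lipschitz losses, one may take $L^2$ to be the top eigenvalue of the second-moment matrix of the data.

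A \emph{pass} consists of one product with $A$ and one product with $A^\top$, which is the linear algebra needed for one gradient. We work in exact real arithmetic, and assume that $u_i$, $u_i'$ and an antiderivative of $u_i$ can be evaluated. This is the case for all piecewise polynomial activations, for instance.

\subsection{Black-box methods}

For an $L$-Lipschitz function, the best randomized algorithms use $O(\Delta L^2\delta^{-1}\eps^{-3})$ gradients~\cite{CMO23}. For deterministic algorithms, the promise that $f$ is ridge-separable is of little use unless the units themselves are accessible. The following variant of the lower bounds in~\cite{Jordan23,TianSo24} makes this precise.

\begin{proposition}
\label{prop:blackbox}
Let $\delta>0$. For any deterministic algorithm that queries the value and the gradient of $f$ at no more than $d-3$ points, there is a function satisfying Assumption~\ref{ass:ridge} with $n=2$, $L=3$ and $\Delta=4\delta$ for which the output is not $(\delta,\frac12)$-stationary.
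\end{proposition}

\subsection{Two standard smoothings}

One way to smooth $f$ is to average it over a ball of radius $\delta$. The gradient of the average lies in $\partial_\delta f(x)$, so its approximate stationary points solve our problem~\cite{LZJ22}. However, the ball has typical width only $\delta/\sqrt d$ in any fixed direction. Already for $f(x)=|x_1|$, the smoothness constant is of order $\sqrt d/\delta$.

A second way is to smooth each activation separately~\cite{Chen12}. Doing so at scale $\delta$ removes the factor $\sqrt d$, but it destroys the link with $\partial_\delta f$. Consider $f(x)=d^{-1/2}\sum_i|x_i|$ at the point whose coordinates all equal $2\delta/\sqrt d$, with $d\ge4$. If each $|x_i|$ is averaged over an interval of half-width $\delta$, the gradient there has norm $2/\sqrt d$. On the other hand, a point within distance $\delta$ has at most $d/4$ nonpositive coordinates, so every element of $\partial_\delta f(x)$ has norm at least $1/2$. The perturbations of the units must therefore come from one joint perturbation of $x$.

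\subsection{A rank-three scheme}

Let $\omega$ be uniform on the unit sphere of $\R^3$. For $Z\in\R^{d\times3}$, define
\begin{align*}
f_Z(x):=\E f(x+Z\omega),\qquad \sigma_i(Z):=\norm{Z^\top a_i},\qquad\text{and}\qquad \Lambda(Z):=\sum_{i=1}^n\sigma_i(Z).
\end{align*}
Archimedes' theorem states that the projection of $\omega$ onto any unit vector is uniform on $[-1,1]$. Hence $a_i^\top Z\omega$ is uniform on $[-\sigma_i(Z),\sigma_i(Z)]$, and
\begin{align}
\label{eq:fZ}
f_Z(x)=\sum_{i=1}^n\bar u_i\big(a_i^\top x,\sigma_i(Z)\big),\qquad\text{where}\quad \bar u_i(t,\sigma):=\frac12\int_{-1}^1u_i(t+\sigma s)\,ds.
\end{align}
For $\sigma>0$, the derivative of $\bar u_i$ in its first argument is
\begin{align*}
\bar u_i'(t,\sigma)=\frac{u_i(t+\sigma)-u_i(t-\sigma)}{2\sigma},
\end{align*}
and we set $\bar u_i'(t,0):=u_i'(t)$. Although the perturbation $Z\omega$ is confined to three dimensions, it can be made to smooth $f$ in every direction.

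\begin{proposition}
\label{prop:smoothing}
For any matrix $A$ satisfying~\eqref{eq:L} and any $\delta>0$, there is a matrix $Z\in\R^{d\times3}$ such that the following holds for all activations as in Assumption~\ref{ass:ridge}. The gradient of $f_Z$ is $(18L/\delta)$-Lipschitz, and
\begin{align*}
|f_Z(x)-f(x)|\le L\delta\quad\text{and}\quad\nabla f_Z(x)\in\partial_\delta f(x)\qquad\text{for all }x\in\R^d.
\end{align*}
\end{proposition}

The matrix is a maximizer of $\Lambda(Z)$ minus a quadratic penalty, and smoothness follows by comparing it with its rank-one perturbations. Mei et al.~\cite{Mei17} used perturbations of this kind to prove a Grothendieck-type inequality for local maxima of Burer--Monteiro factorizations~\cite{BM03}.

\section{Main results}
\label{sec:main}

We now present the algorithm, followed by two upper bounds on its complexity and a lower bound.

\subsection{A lifted momentum algorithm}

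The state of the algorithm is a triple $(x,p,Z)$, consisting of a position, a momentum and a smoothing matrix. In place of the gradient at a point, it uses the average of the smoothed gradient along a segment:
\begin{align}
\label{eq:G}
G_Z(x,p):=\sum_{i=1}^n y_i\,a_i,\qquad\text{where}\quad y_i:=\int_0^1\bar u_i'\big(a_i^\top(x+tp),\sigma_i(Z)\big)\,dt.
\end{align}
Mou et al.~\cite{Mou21} observed, in work on Langevin sampling, that such integrals have a closed form for ridge-separable functions. In our setting, with $\sigma_i=\sigma_i(Z)$, it reads
\begin{align*}
y_i=\frac{\bar u_i\big(a_i^\top(x+p),\sigma_i\big)-\bar u_i\big(a_i^\top x,\sigma_i\big)}{a_i^\top p}\quad\text{if }a_i^\top p\ne0,\qquad y_i=\bar u_i'\big(a_i^\top x,\sigma_i\big)\quad\text{otherwise}.
\end{align*}
Given $\delta>0$ and $\eps\in(0,L]$, we define a stepsize, an episode length and a potential by
\begin{align}
\label{eq:params}
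\eta:=\frac{\delta}{400L},\qquad T:=\Big\lceil10\sqrt{L/\eps}\,\Big\rceil,\qquad \Phi(x,Z):=f_Z(x)-75\,\Lambda(Z)+\frac{\fro{Z}^2}{2\eta}.
\end{align}
Let $\Dirs:=\{\pm e_1,\pm e_2,\pm e_3\}\subset\R^3$, and let $\Pi$ be the projection onto $\{Z:\fro{Z}\le\delta/4\}$.

\begin{algorithm}[ht]
\caption{Momentum with rank-three smoothing}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $x_0=0$ and $Z_0=0$.
\STATE Begin an episode by setting $p_0=0$.
\FOR{$k=0,\ldots,T-1$}
\STATE Predict: $v_k=-\eta\,G_{Z_k}(x_k,p_k)$ and $q_k=p_k+v_k$.
\STATE Move: $x_{k+1}=x_k+q_k$ and $p_{k+1}=p_k-\eta\,G_{Z_k}(x_k,q_k)$. Let $w_k=p_{k+1}-q_k$.
\STATE Among the twelve matrices $Z_k+v_ke^\top$ and $Z_k+w_ke^\top$ with $e\in\Dirs$, let $Z'$ minimize $\Phi(x_{k+1},\cdot)$. Set $Z_{k+1}=\Pi(Z')$.
\STATE If $\Phi(x_{k+1},Z_{k+1})\le\Phi(x_0,Z_0)-\delta\eps/20$, replace $(x_0,Z_0)$ by $(x_{k+1},Z_{k+1})$ and go to line 2.
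\ENDFOR
\STATE Output $x_0$.
\end{algorithmic}
\end{algorithm}

\noindent Several features of Algorithm~\ref{alg:main} deserve comment.
\begin{itemize}
\item If $Ax$, $Ap$ and $AZ$ are stored, an iteration needs two products with $A^\top$ to form the vectors $G$, and two products with $A$ to update the stored quantities. All remaining work, including the evaluations of $\Phi$ through~\eqref{eq:fZ}, takes $O(n+d)$ scalar operations. There is no preprocessing.
\item The term $-75\Lambda(Z)$ rewards smoothing. Lines 4 and 5 are inaccurate when they cross units with small $\sigma_i(Z)$, and these are the units for which line 6 collects a large reward.
\item Segment averages of the gradient are known in numerical analysis as discrete gradients~\cite{MQR99}. They also underlie the online-to-nonconvex conversion of Cutkosky et al.~\cite{CMO23}, who estimate them by random sampling. For fixed $Z$, lines 4 and 5 form an extragradient step~\cite{Korpelevich76} in the momentum, related to the optimistic versions of that conversion for smooth objectives~\cite{CMO23,JMP25}. Resetting the momentum is also a familiar device in the smooth case~\cite{LiLin22}.
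\end{itemize}

\subsection{Guarantees for ridge-separable objectives}

Our first result bounds the total number of iterations over all episodes. We have made no attempt to optimize the constants.

\begin{theorem}
\label{thm:ridge}
Let $f$ satisfy Assumption~\ref{ass:ridge}, and let $\delta>0$ and $\eps\in(0,L]$. Then Algorithm~\ref{alg:main} outputs a $(\delta,\eps)$-stationary point of $f$ after at most
\begin{align*}
220\,\frac{(\Delta+11\,\delta L)\sqrt L}{\delta\,\eps^{3/2}}
\end{align*}
iterations.
\end{theorem}

In the usual regime $\delta L\le\Delta$, this improves the randomized black-box bound $\Delta L^2\delta^{-1}\eps^{-3}$ by a factor of $(L/\eps)^{3/2}$. Relative to the deterministic method of Jordan et al.~\cite{Jordan23}, which also covers deep networks, it removes the dependence on the network size as well. The exponent $3/2$ appears in~\cite{CMO23} for objectives with Lipschitz gradient and Hessian, with constants that depend on the smoothness. Theorem~\ref{thm:ridge} assumes neither smoothness nor weak convexity.

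Two caveats apply to these comparisons. If the units cancel one another, the Lipschitz constant of a particular $f$ can be smaller than the constant in~\eqref{eq:L}, and our bound does not benefit. Also, we count full passes. For an empirical risk with very many examples, a stochastic method that reads one row per step can use less arithmetic, although it takes more sequential steps.

\subsection{Guarantees for training two-layer networks}

A training loss is not ridge-separable in the weights, because the loss couples the units. Linearizing the loss restores separability near any given point, and the matrix $A$ does not depend on that point. We isolate this property.

\begin{assumption}[Local ridge-separable models]
\label{ass:local}
The function $f$ is Lipschitz. There are a matrix $A$ and constants $L,\beta$ such that for each $x$ one can form a function $f^x$ satisfying Assumption~\ref{ass:ridge} with this $A$ and $L$, for which $f-f^x$ is $\beta r$-Lipschitz on $B(x,r)$ for every $r>0$.
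\end{assumption}

\begin{theorem}
\label{thm:local}
Let $f$ satisfy Assumption~\ref{ass:local}, and let $\delta>0$ and $\eps\in(0,L]$. Run Algorithm~\ref{alg:main} with parameters $\delta'=\min\{\delta,\eps/(160\beta)\}$ and $\eps'=\eps/2$, using the model $f^{x_0}$ throughout the episode that starts at $x_0$. Then, for a universal constant $C$, it outputs a $(\delta,\eps)$-stationary point of $f$ after at most
\begin{align*}
C\Big(\frac{\Delta}{\delta}+\frac{\beta\Delta}{\eps}+L\Big)\frac{\sqrt L}{\eps^{3/2}}
\end{align*}
iterations.
\end{theorem}

To apply the theorem, consider data $z_1,\ldots,z_N$ in the unit ball, and the objective
\begin{align*}
f(W)=\frac1N\sum_{k=1}^N\ell_k\big(h_k(W)\big),\qquad\text{where}\quad h_k(W):=\frac1{\sqrt m}\sum_{j=1}^mc_j\,\phi(w_j^\top z_k).
\end{align*}
Here $W=(w_1,\ldots,w_m)$ is trained and the output weights $c_j\in[-1,1]$ are fixed. The activation $\phi$ is as in Assumption~\ref{ass:ridge}, for example the ReLU. Each loss $\ell_k$ is $1$-Lipschitz with $\beta$-Lipschitz derivative, for example the logistic loss.

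Take $f^{W_0}(W):=\frac1N\sum_k\ell_k'(h_k(W_0))\,h_k(W)$. This function is ridge-separable in the linear forms $W\mapsto w_j^\top z_k/(N\sqrt m)$, with $1$-Lipschitz activations, and the Cauchy--Schwarz inequality gives~\eqref{eq:L} with $L=1$. Each $h_k$ is $1$-Lipschitz, and the map $t\mapsto\ell_k(t)-\ell_k'(t_0)t$ is $\beta r$-Lipschitz on $[t_0-r,t_0+r]$. Assumption~\ref{ass:local} follows. For $\Delta,\beta=O(1)$ and $\delta\le1$, we conclude that
\begin{align*}
O\big(\delta^{-1}\eps^{-3/2}+\eps^{-5/2}\big)
\end{align*}
forward and backward passes suffice, whatever the width, the input dimension and the sample size.

\subsection{A matching lower bound}

Consider deterministic methods that know the activations and have unlimited computational power, but access $A$ only through passes. In pass $k$, the method chooses any $x^{(k)}\in\R^d$ and receives $Ax^{(k)}$. It then chooses $y^{(k)}\in\R^n$ and receives $A^\top y^{(k)}$. The \emph{history} of unit $i$ at this time is the list $(a_i^\top x^{(1)},\ldots,a_i^\top x^{(k)})$. We call the method \emph{unitwise} if its coefficients obey two rules:
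\begin{enumerate}
\item[(i)] units with the same activation and the same history receive the same coefficient;
\item[(ii)] a unit with $u_i'(0)=0$ whose history is identically zero receives the coefficient zero.
\end{enumerate}
No restriction is placed on the query points or on the output. Backpropagation, for which $y_i=u_i'(a_i^\top x)$, obeys both rules, and hence so does any deterministic method based on values and gradients. Algorithm~\ref{alg:main} is also unitwise, because $x$, $p$, $q$ and the columns of $Z$ are linear combinations of vectors that it has already multiplied by $A$.

\begin{theorem}
\label{thm:lower}
There is a universal constant $c>0$ such that the following holds whenever $\eps\le c\min\{L,\Delta/\delta\}$. For every deterministic unitwise method, there is a function satisfying Assumption~\ref{ass:ridge}, with $f(0)-\inf f\le\Delta$, on which the method needs at least
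\begin{align*}
c\,\min\Big\{\frac{\Delta}{\delta\eps},\ \frac{L^2}{\eps^2}\Big\}\sqrt{\frac L\eps}
\end{align*}
passes to output a $(\delta,\eps)$-stationary point.
\end{theorem}

Together, Theorems~\ref{thm:ridge} and~\ref{thm:lower} show that the dimension-free complexity of deterministic unitwise methods is
\begin{align*}
\Theta\bigg(\frac{\Delta\sqrt L}{\delta\,\eps^{3/2}}\bigg)\qquad\text{when}\quad \eps\le cL\quad\text{and}\quad\frac{\Delta\eps}{L^2}\le\delta\le\frac\Delta L.
\end{align*}
For $\Delta=L=1$, the condition on $\delta$ reads $\eps\le\delta\le1$.

\section{Proofs}
\label{sec:proofs}

Section~\ref{sec:proof-smoothing} states two lemmas on the smoothing and deduces Proposition~\ref{prop:smoothing}. Section~\ref{sec:proof-upper} analyzes one episode of the algorithm and derives both upper bounds. Section~\ref{sec:proof-lower} contains the lower bounds.

\subsection{Properties of the smoothing}
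\label{sec:proof-smoothing}

We measure the curvature that remains in direction $v$ after smoothing by
\begin{align*}
Q_Z(v):=\sum_{i=1}^n\frac{(a_i^\top v)^2}{\sigma_i(Z)+|a_i^\top v|},
\end{align*}
with the convention $0/0=0$. The first lemma shows, among other things, that $Q_Z$ bounds the variation of $G_Z$.

\begin{lemma}
\label{lem:G}
Under Assumption~\ref{ass:ridge}, the following hold for all $Z$ and all $x,p,v,w\in\R^d$.
\begin{enumerate}
\item[(a)] $\norm{G_Z(x,p)}\le L$.
\item[(b)] $\ip{G_Z(x,p)}{p}=f_Z(x+p)-f_Z(x)$.
\item[(c)] If $\max\{\norm{x-x_0},\norm{x+p-x_0}\}+\fro{Z}<r$, then $G_Z(x,p)\in\partial_rf(x_0)$.
\item[(d)] $|\ip{G_Z(x,p+v)-G_Z(x,p)}{w}|\le\frac52\big(Q_Z(v)+Q_Z(w)\big)$.
\end{enumerate}
\end{lemma}

The second lemma shows that a rank-one update of $Z$ recovers a multiple of the same quantity.

\begin{lemma}
\label{lem:Z}
Under Assumption~\ref{ass:ridge}, the following hold for all $Z$ and all $x,v\in\R^d$.
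\begin{enumerate}
\item[(a)] $\Lambda(Z)\le\frac{2}{\sqrt3}L\fro{Z}$.
\item[(b)] $\frac16\sum_{e\in\Dirs}\Lambda(Z+ve^\top)\ge\Lambda(Z)+\frac19Q_Z(v)$.
\item[(c)] $\frac16\sum_{e\in\Dirs}\Phi(x,Z+ve^\top)\le\Phi(x,Z)-5Q_Z(v)+\frac{1}{2\eta}\norm{v}^2$.
\item[(d)] $\Phi(x,\Pi(Z))\le\Phi(x,Z)$.
\end{enumerate}
\end{lemma}

\noindent Both lemmas are proved in Appendix~\ref{app:upper}. We also use the identity
\begin{align}
\label{eq:parallelogram}
\frac16\sum_{e\in\Dirs}\fro{Z+ve^\top}^2=\fro{Z}^2+\norm{v}^2.
\end{align}

\subsubsection{Proof of Proposition~\ref{prop:smoothing}}

By Lemma~\ref{lem:Z}(a), the function $\Lambda(Z)-\frac{2L}{\delta}\fro{Z}^2$ attains its maximum at some $Z$. The maximum is nonnegative, so the same bound gives $\fro{Z}\le\delta/\sqrt3$. Comparing $Z$ with the six matrices $Z+ve^\top$, and using Lemma~\ref{lem:Z}(b) and~\eqref{eq:parallelogram}, we find that $Q_Z(v)\le\frac{18L}{\delta}\norm{v}^2$ for every $v$. Now replace $v$ by $tv$, divide by $t^2$, and let $t\downarrow0$. It follows that all $\sigma_i(Z)$ are positive, and that
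\begin{align*}
\sum_{i=1}^n\frac{(a_i^\top v)^2}{\sigma_i(Z)}\le\frac{18L}{\delta}\norm{v}^2\qquad\text{for all }v\in\R^d.
\end{align*}
Since $\bar u_i'(\cdot,\sigma)$ is $(1/\sigma)$-Lipschitz, the Cauchy--Schwarz inequality yields
\begin{align*}
\ip{\nabla f_Z(x+v)-\nabla f_Z(x)}{w}\le\sum_{i=1}^n\frac{|a_i^\top v|\,|a_i^\top w|}{\sigma_i(Z)}\le\frac{18L}{\delta}\norm{v}\,\norm{w}.
\end{align*}
Finally, $\nabla f_Z(x)=G_Z(x,0)$ belongs to $\partial_\delta f(x)$ by Lemma~\ref{lem:G}(c), and $|f_Z-f|\le L\delta$ because $f$ is $L$-Lipschitz. \qed

\subsection{Proofs of the upper bounds}
\label{sec:proof-upper}

\subsubsection{A key auxiliary result}

Both theorems rest on the following description of a single episode.

\begin{proposition}
\label{prop:episode}
Let $f$ satisfy Assumption~\ref{ass:ridge}, and consider an episode that starts from any $(x_0,Z_0)$ with $\fro{Z_0}\le\delta/4$. Every iterate of the episode, including the last, satisfies
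\begin{align}
\label{eq:stay}
\norm{x_k-x_0}\le0.51\,\delta\qquad\text{and}\qquad\fro{Z_k}\le\delta/4.
\end{align}
If the test in line 7 fails in all $T$ iterations, then $x_0$ is $(\frac45\delta,\eps)$-stationary.
\end{proposition}

\begin{proof}
The main step is to show that every iteration dissipates energy:
\begin{align}
\label{eq:energy}
\Phi(x_{k+1},Z_{k+1})+\frac{\norm{p_{k+1}}^2}{2\eta}\le\Phi(x_k,Z_k)+\frac{\norm{p_k}^2}{2\eta}-\frac{\norm{v_k}^2+\norm{w_k}^2}{4\eta}.
\end{align}
Write $g_k:=G_{Z_k}(x_k,q_k)=(p_k-p_{k+1})/\eta$. Lemma~\ref{lem:G}(b) gives $\Phi(x_{k+1},Z_k)-\Phi(x_k,Z_k)=\ip{g_k}{q_k}$. Completing the squares, and recalling that $w_k=p_{k+1}-q_k$ and $v_k=q_k-p_k$, we obtain
\begin{align}
\label{eq:move}
\Phi(x_{k+1},Z_k)-\Phi(x_k,Z_k)+\frac{\norm{p_{k+1}}^2-\norm{p_k}^2}{2\eta}=\frac{\norm{w_k}^2-\norm{v_k}^2}{2\eta}.
\end{align}
Next, we have $w_k=-\eta\big(G_{Z_k}(x_k,p_k+v_k)-G_{Z_k}(x_k,p_k)\big)$. Taking the inner product with $w_k$ and applying Lemma~\ref{lem:G}(d) shows that
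\begin{align}
\label{eq:w}
\frac{\norm{w_k}^2}{\eta}\le\frac52\big(Q_{Z_k}(v_k)+Q_{Z_k}(w_k)\big).
\end{align}
The best of the twelve candidates in line 6 is at least as good as their average. Parts (c) and (d) of Lemma~\ref{lem:Z}, followed by~\eqref{eq:w}, therefore give
\begin{align*}
\Phi(x_{k+1},Z_{k+1})-\Phi(x_{k+1},Z_k)
&\le-\frac52\big(Q_{Z_k}(v_k)+Q_{Z_k}(w_k)\big)+\frac{\norm{v_k}^2+\norm{w_k}^2}{4\eta}\\
&\le-\frac{\norm{w_k}^2}{\eta}+\frac{\norm{v_k}^2+\norm{w_k}^2}{4\eta}.
\end{align*}
Adding this to~\eqref{eq:move} proves~\eqref{eq:energy}.

Now set $\tau:=\delta/(4T)$. Since $\eps\le L$, we have $T\le11\sqrt{L/\eps}$, and hence
\begin{align*}
\frac{\tau^2}{4\eta}=\frac{25\,\delta L}{4T^2}\ge\frac{25}{484}\,\delta\eps>\frac{\delta\eps}{20}.
\end{align*}
Suppose that the test fails in iteration $k$. Summing~\eqref{eq:energy} from the start of the episode, where $p_0=0$, gives
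\begin{align*}
\frac{\norm{p_{k+1}}^2}{2\eta}+\frac{\norm{v_k}^2}{4\eta}\le\Phi(x_0,Z_0)-\Phi(x_{k+1},Z_{k+1})<\frac{\tau^2}{4\eta},
\end{align*}
so that $\norm{p_{k+1}}\le\tau$ and $\norm{v_k}\le\tau$. Thus $\norm{p_k}\le\tau$ in every iteration that is executed, and $\norm{v_k}\le\tau$ in all but possibly the last. In the last one, Lemma~\ref{lem:G}(a) gives $\norm{v_k}\le\eta L=\delta/400$. The path therefore has length $\sum_k\norm{q_k}\le2T\tau+\delta/400\le0.51\delta$. Together with the projection in line 6, this proves~\eqref{eq:stay}.

By~\eqref{eq:stay} and Lemma~\ref{lem:G}(c), each $g_k$ lies in the convex set $\partial_{4\delta/5}f(x_0)$. If all $T$ tests fail, their average satisfies
\begin{align*}
\Big\|\frac1T\sum_{k=0}^{T-1}g_k\Big\|=\frac{\norm{p_T}}{\eta T}\le\frac{\tau}{\eta T}=\frac{100L}{T^2}\le\eps,
\end{align*}
which proves the last claim.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:ridge}}

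The output is $(\delta,\eps)$-stationary by Proposition~\ref{prop:episode}, so it remains to count the episodes. Lemma~\ref{lem:Z}(a) implies that
\begin{align}
\label{eq:floor}
-75\Lambda(Z)+\frac{\fro{Z}^2}{2\eta}\ge-87L\fro{Z}+\frac{200L}{\delta}\fro{Z}^2\ge-10\,\delta L.
\end{align}
Hence $\Phi\ge\inf f-10\delta L$ everywhere, whereas $\Phi(0,0)=f(0)$. Every episode except the final one lowers $\Phi$ by at least $\delta\eps/20$. The number of episodes is therefore at most
\begin{align*}
\frac{20(\Delta+10\delta L)}{\delta\eps}+1\le\frac{20(\Delta+11\delta L)}{\delta\eps}.
\end{align*}
Multiplying by $T\le11\sqrt{L/\eps}$ gives the stated bound. \qed

\subsubsection{Proof of Theorem~\ref{thm:local}}

Let $\Phi^\star$ be the potential~\eqref{eq:params} with parameters $(\delta',\eps')$, formed from the true average $\E f(x+Z\omega)$. It is used only in the analysis. Fix an episode starting from $(x_0,Z_0)$, and let $\Phi$ be the potential formed from the model $f^{x_0}$. The remainder $R:=f-f^{x_0}$ is $(\eps'/80)$-Lipschitz on $B(x_0,\delta')$, by the choice of $\delta'$. Since $\Lambda$ depends only on $A$, we have
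\begin{align*}
\Phi^\star(x,Z)-\Phi(x,Z)=\E R(x+Z\omega).
\end{align*}
By~\eqref{eq:stay}, all the points $x_k+Z_k\omega$ lie in $B(x_0,\delta')$. The right-hand side thus changes by at most $2\delta'\cdot\eps'/80$ during the episode. Consequently, an episode that lowers $\Phi$ by $\delta'\eps'/20$ lowers $\Phi^\star$ by at least $\delta'\eps'/40$. In view of~\eqref{eq:floor}, there are at most $40(\Delta+10\delta'L)/(\delta'\eps')+1$ episodes, each with at most $11\sqrt{L/\eps'}$ iterations. The iteration bound now follows from $1/\delta'\le1/\delta+160\beta/\eps$.

In the final episode, Proposition~\ref{prop:episode} provides an element of $\partial_{4\delta'/5}f^{x_0}(x_0)$ of norm at most $\eps'$. For $y\in B(x_0,4\delta'/5)$, the sum rule for Clarke subdifferentials~\cite[Proposition 2.3.3]{Clarke90} gives
\begin{align*}
\partial f^{x_0}(y)\subseteq\partial f(y)+\partial(-R)(y)\subseteq\partial f(y)+B(0,\eps'/80).
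\end{align*}
Hence $\partial_\delta f(x_0)$ contains a vector of norm at most $\eps'+\eps'/80\le\eps$. \qed

\subsection{Proofs of the lower bounds}
\label{sec:proof-lower}

\subsubsection{Proof of Proposition~\ref{prop:blackbox}}

Answer every query with the value $0$ and the gradient $e_1\in\R^d$. Choose a unit vector $o$ orthogonal to $e_1$, to all query points and to the output. Using small bumps with disjoint supports, choose a $C^1$ function $u$ with $|u|\le\delta$ and $|u'|\le1$, such that $u=0$ and $u'=1$ at the first coordinate of every query point. Set
\begin{align*}
f(x):=-\clip(o^\top x;-2\delta,2\delta)+u\big((e_1+o)^\top x\big).
\end{align*}
This function has the stated values of $n$, $L$ and $\Delta$. On the slab $|o^\top x|<2\delta$, its gradient equals $-o+s(e_1+o)$ with $s=u'((e_1+o)^\top x)$. The function is therefore consistent with all the answers. Moreover, $\ip{\nabla f}{e_1-o}=1$ throughout the slab, so every element of $\partial_\delta f$ at the output has norm at least $1/\sqrt2$. \qed

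\subsubsection{Proof of Theorem~\ref{thm:lower}}

We follow the strategy of Carmon et al.~\cite{Carmon20,Carmon21}, in which a chain of coordinates is revealed one at a time. Their chain for first-order methods has quadratic couplings, which violate~\eqref{eq:L}. We replace the quadratics by Gaussian mixtures of Huber functions. These mixtures are radial, which allows us to control convex combinations of their gradients.

\paragraph{The hard function.}
For $R>0$, let $h_R(t):=\int_0^t\clip(s;-R,R)\,ds$, and let $J_R(z):=\E h_R(\xi^\top z)$ for a standard Gaussian vector $\xi$ of the same dimension as $z$. Fix integers $M\ge3$ and $3\le N\le M^4$, and put
\begin{align*}
m:=NM,\qquad R_1:=\sqrt M,\qquad R_2:=4\sqrt m,\qquad\rho:=10^{-8}\sqrt M.
\end{align*}
Let $D\in\R^{(m-1)\times m}$ be the difference matrix, $(D\theta)_i=\theta_{i+1}-\theta_i$, whose operator norm is at most $2$. Define $S_i(t):=1$ for $i\le M$, and $S_i(t):=\clip(2000t;0,1)$ for $i>M$. On $\R^m$, consider the $C^1$ function
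\begin{align}
\label{eq:F}
F(\theta):=M^2J_{R_1}(D\theta)+J_{R_2}(\theta)-\sum_{i=1}^m\int_0^{\theta_i}S_i(t)\,dt.
\end{align}

\begin{lemma}
\label{lem:chain}
If the last $M$ coordinates of $\theta^\circ$ vanish, then every element of $\partial_\rho F(\theta^\circ)$ has norm greater than $2\rho$.
\end{lemma}

To obtain finitely many units, let $\hat\xi$ be obtained from $\xi$ by rounding each coordinate toward zero onto a finite symmetric grid. Its coordinates are independent and symmetric, with variance at most one. Let $\hat F$ be the function~\eqref{eq:F} with $\hat\xi$ in place of $\xi$.

\begin{lemma}
\label{lem:finite}
For a suitable grid, we have $\sup_\theta\norm{\nabla\hat F(\theta)-\nabla F(\theta)}\le\rho$ and $\hat F(0)-\inf\hat F\le3m$.
\end{lemma}

\noindent These two lemmas are proved in Appendix~\ref{app:lower}. Together they show that no point whose last $M$ coordinates vanish is $(\rho,\rho)$-stationary for $\hat F$.

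The function $\hat F$ is ridge-separable, with three families of units. For each value $s$ of $\hat\xi$, taken with probability $\pi_s$, the first term contributes the row $\pi_sM^2R_1D^\top s$ with the $1$-Lipschitz activation $t\mapsto\pi_sM^2h_{R_1}\big(t/(\pi_sM^2R_1)\big)$. In the same way, the second term contributes rows $\pi_sR_2s$, with activations that depend on $s$ only through $\pi_s$. The third term has the coordinate vectors as its rows. Since $\E|\hat\xi^\top z|\le\norm{z}$ and $m\le M^5$, condition~\eqref{eq:L} holds with the constant
\begin{align*}
2M^2R_1+R_2+\sqrt m\le7M^{5/2}.
\end{align*}

\paragraph{Scaling.}
Let $d=2m$. For a matrix $O\in\R^{d\times m}$ with orthonormal columns $o_1,\ldots,o_m$, define
\begin{align*}
f(x):=\frac{\delta\eps}{\rho^2}\,\hat F\Big(\frac{\rho}{\delta}\,O^\top x\Big).
\end{align*}
No point orthogonal to the last $M$ columns of $O$ is $(\delta,\eps)$-stationary for $f$. The function $f$ satisfies Assumption~\ref{ass:ridge} with constant $7\cdot10^8\eps M^2$, its activations do not depend on $O$, and $f(0)-\inf f\le3\cdot10^{16}N\delta\eps$. We therefore take
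\begin{align*}
M=\bigg\lfloor\sqrt{\frac{L}{7\cdot10^8\,\eps}}\bigg\rfloor\qquad\text{and}\qquad N=\min\bigg\{M^4,\ \Big\lfloor\frac{\Delta}{3\cdot10^{16}\,\delta\eps}\Big\rfloor\bigg\}.
\end{align*}
Both integers are at least $3$ when the constant $c$ in the theorem is small enough.

\paragraph{The adversary.}
Fix $o_1,\ldots,o_M$ in advance. Once the method has chosen $x^{(k)}$, pick $o_{M+k}$ orthogonal to $x^{(1)},\ldots,x^{(k)}$ and to the earlier columns. However the construction is continued, the vectors $O^\top x^{(1)},\ldots,O^\top x^{(k)}$ are supported on the first $M+k-1$ coordinates. In particular, $Ax^{(k)}$ is already determined.

We claim that $A^\top y^{(k)}$ is determined as well. In either of the first two families, changing the sign of a coordinate $s_j$ with $j\ge M+k$ alters neither the activation nor the history of the unit. By rule (i), the corresponding sum $\sum_sy^{(k)}_s\pi_ss$ is supported on the first $M+k-1$ coordinates. Multiplication by $D^\top$ extends the support by at most one. In the third family, rule (ii) forces the coefficient of unit $j$ to vanish for $j\ge M+k$. Hence $A^\top y^{(k)}$ is a linear combination of $o_1,\ldots,o_{M+k}$, with coefficients determined by $y^{(k)}$.

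Suppose that the method stops after at most $m-2M$ passes. The last $M$ columns have not yet been chosen. Since $d=2m$, all remaining columns can be taken orthogonal to the queries and to the output, and the output is then not $(\delta,\eps)$-stationary. The method thus needs more than $(N-2)M\ge NM/3$ passes, which is the claimed bound. \qed

\section{Discussion}
\label{sec:discussion}

We have shown that access to the units of a shallow network lowers the dimension-free complexity of Goldstein stationarity from $\delta^{-1}\eps^{-3}$ to $\delta^{-1}\eps^{-3/2}$, and removes the need for randomness. The argument has two parts. Averaging over a rank-three ellipsoid gives a smoothing whose gradients are exactly computable Goldstein subgradients. A potential that rewards smoothing then allows a momentum method to adapt the ellipsoid as it runs.

The main open direction concerns depth. Our potential uses the fact that the kinks are orthogonal to a fixed family of vectors, whereas with two hidden layers their normals vary with $x$. We do not know whether a rate better than $\delta^{-1}\eps^{-3}$ is possible in that case. In addition, Theorem~\ref{thm:lower} does not cover randomized methods or arbitrary products with $A^\top$, and it is not known to be tight when $\delta$ is much smaller than $\eps$.

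\begin{thebibliography}{99}

\bibitem{BM03}
S.~Burer and R.~D.~C. Monteiro.
A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization.
\emph{Math. Program.}, 95:329--357, 2003.

\bibitem{Carmon20}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
Lower bounds for finding stationary points I.
\emph{Math. Program.}, 184:71--120, 2020.

\bibitem{Carmon21}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
Lower bounds for finding stationary points II: First-order methods.
\emph{Math. Program.}, 185:315--355, 2021.

\bibitem{Chen12}
X.~Chen.
Smoothing methods for nonsmooth, nonconvex minimization.
\emph{Math. Program.}, 134:71--99, 2012.

\bibitem{Clarke90}
F.~H. Clarke.
\emph{Optimization and Nonsmooth Analysis}.
SIAM, 1990.

\bibitem{CMO23}
A.~Cutkosky, H.~Mehta, and F.~Orabona.
Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion.
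In \emph{International Conference on Machine Learning}, 2023.

\bibitem{Davis22}
D.~Davis, D.~Drusvyatskiy, Y.~T. Lee, S.~Padmanabhan, and G.~Ye.
A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions.
In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem{DingYuan26}
Y.~Ding and Y.-X. Yuan.
Exponential deterministic query complexity of Goldstein stationarity.
arXiv:2609.38082, 2026.

\bibitem{DP19}
D.~Drusvyatskiy and C.~Paquette.
Efficiency of minimizing compositions of convex functions and smooth maps.
\emph{Math. Program.}, 178:503--558, 2019.

\bibitem{Goldstein77}
A.~A. Goldstein.
Optimization of Lipschitz continuous functions.
\emph{Math. Program.}, 13:14--22, 1977.

\bibitem{JMP25}
R.~Jiang, A.~Mokhtari, and F.~Patitucci.
Improved complexity for smooth nonconvex optimization: A two-level online learning approach with quasi-Newton methods.
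In \emph{ACM Symposium on Theory of Computing}, 2025.

\bibitem{Jordan23}
M.~I. Jordan, G.~Kornowski, T.~Lin, O.~Shamir, and M.~Zampetakis.
Deterministic nonsmooth nonconvex optimization.
In \emph{Conference on Learning Theory}, 2023.

\bibitem{KongLewis24}
S.~Kong and A.~S. Lewis.
The cost of nonconvexity in deterministic nonsmooth optimization.
\emph{Math. Oper. Res.}, 2024.

\bibitem{Kor26a}
G.~Kornowski.
The complexity of finding stationary points in nonsmooth nonconvex optimization.
arXiv:2609.17780, 2026.

\bibitem{Kor26b}
G.~Kornowski.
The exponential price of determinism in nonsmooth nonconvex optimization.
arXiv:2609.23837, 2026.

\bibitem{KS22}
G.~Kornowski and O.~Shamir.
Oracle complexity in nonsmooth nonconvex optimization.
\emph{J. Mach. Learn. Res.}, 23, 2022.

\bibitem{Korpelevich76}
G.~M. Korpelevich.
The extragradient method for finding saddle points and other problems.
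\emph{Ekonomika i Matematicheskie Metody}, 12:747--756, 1976.

\bibitem{LiLin22}
H.~Li and Z.~Lin.
Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity.
In \emph{International Conference on Machine Learning}, 2022.

\bibitem{LZJ22}
T.~Lin, Z.~Zheng, and M.~I. Jordan.
Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization.
In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem{MQR99}
R.~I. McLachlan, G.~R.~W. Quispel, and N.~Robidoux.
Geometric integration using discrete gradients.
\emph{Phil. Trans. R. Soc. A}, 357:1021--1045, 1999.

\bibitem{Mei17}
S.~Mei, T.~Misiakiewicz, A.~Montanari, and R.~I. Oliveira.
Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality.
In \emph{Conference on Learning Theory}, 2017.

\bibitem{Mou21}
W.~Mou, Y.-A. Ma, M.~J. Wainwright, P.~L. Bartlett, and M.~I. Jordan.
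High-order Langevin diffusion yields an accelerated MCMC algorithm.
\emph{J. Mach. Learn. Res.}, 22, 2021.

\bibitem{Nesterov05}
Y.~Nesterov.
Smooth minimization of non-smooth functions.
\emph{Math. Program.}, 103:127--152, 2005.

\bibitem{TianSo24}
L.~Tian and A.~M.-C. So.
No dimension-free deterministic algorithm computes approximate stationarities of Lipschitzians.
\emph{Math. Program.}, 2024.

\bibitem{TZS22}
L.~Tian, K.~Zhou, and A.~M.-C. So.
On the finite-time complexity and practical computation of approximate stationarity concepts of Lipschitz functions.
In \emph{International Conference on Machine Learning}, 2022.

\bibitem{Zhang20}
J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie.
Complexity of finding stationary points of nonconvex nonsmooth functions.
In \emph{International Conference on Machine Learning}, 2020.

\end{thebibliography}

\appendix

\section{Proofs of Lemmas~\ref{lem:G} and~\ref{lem:Z}}
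\label{app:upper}

For $\sigma,\alpha\ge0$, define
\begin{align*}
\chi_\sigma(\alpha):=\frac{\alpha}{\sigma+\alpha}\qquad\text{and}\qquad\psi_\sigma(\alpha):=\alpha\,\chi_\sigma(\alpha),
\end{align*}
with $\chi_0(0):=0$. Both functions are nondecreasing in $\alpha$, and $Q_Z(v)=\sum_i\psi_{\sigma_i(Z)}(|a_i^\top v|)$.

\subsection{Proof of Lemma~\ref{lem:G}}

\paragraph{Parts (a) and (b).}
The coefficients in~\eqref{eq:G} satisfy $|y_i|\le1$, so that $\ip{G_Z(x,p)}{w}\le\sum_i|a_i^\top w|\le L\norm{w}$ for every $w$. This proves (a). The function $\bar u_i(\cdot,\sigma)$ is Lipschitz, with derivative $\bar u_i'(\cdot,\sigma)$ almost everywhere. Hence $y_i\,a_i^\top p$ is its increment between $a_i^\top x$ and $a_i^\top(x+p)$. Summing over $i$ proves (b).

\paragraph{Part (c).}
Suppose first that all $\sigma_i(Z)$ are positive. Let $X=x+tp+Z\omega$, where $t$ is uniform on $[0,1]$ and independent of $\omega$. Then $X\in B(x_0,r)$. Each $a_i^\top X$ has a density, so almost surely every $u_i$ is differentiable at $a_i^\top X$. On this event, $f$ is differentiable at $X$, and
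\begin{align*}
\nabla f(X)=\sum_iu_i'(a_i^\top X)\,a_i\in\partial_rf(x_0).
\end{align*}
By Archimedes' theorem, $\E[u_i'(a_i^\top X)\mid t]=\bar u_i'(a_i^\top(x+tp),\sigma_i(Z))$. Therefore $G_Z(x,p)=\E\nabla f(X)$, and this vector belongs to the closed convex set $\partial_rf(x_0)$.

For general $Z$, choose $Z'$ with $\sigma_i(Z')>0$ for all $i$. For all sufficiently small $s>0$, the matrix $Z+sZ'$ has every $\sigma_i$ positive and satisfies the strict inequality in (c). The function $\bar u_i'(t,\sigma)$ is bounded, and it is continuous in $\sigma\in[0,\infty)$ by the definition of the symmetric derivative. Dominated convergence gives $G_{Z+sZ'}(x,p)\to G_Z(x,p)$ as $s\downarrow0$, and the claim follows because $\partial_rf(x_0)$ is closed.

\paragraph{Part (d).}
Fix a unit, and write $\sigma=\sigma_i(Z)$, $\alpha=|a_i^\top v|$ and $\alpha'=|a_i^\top w|$. Let $y_i$ and $\tilde y_i$ be its coefficients in $G_Z(x,p)$ and $G_Z(x,p+v)$. They coincide if $\alpha=0$. Otherwise, since $\bar u_i'(\cdot,\sigma)$ is bounded by one and is $(1/\sigma)$-Lipschitz when $\sigma>0$, we have
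\begin{align*}
|\tilde y_i-y_i|\le\min\Big\{\frac{\alpha/2}{\sigma},\ \frac{2\alpha}{\alpha}\Big\}\le\frac{\alpha/2+2\alpha}{\sigma+\alpha}=\frac52\chi_\sigma(\alpha).
\end{align*}
By monotonicity, $\chi_\sigma(\alpha)\,\alpha'\le\psi_\sigma(\max\{\alpha,\alpha'\})\le\psi_\sigma(\alpha)+\psi_\sigma(\alpha')$. Summing over the units gives (d). \qed

\subsection{Proof of Lemma~\ref{lem:Z}}

\paragraph{Part (a).}
Archimedes' theorem gives $\sigma_i(Z)=2\,\E|a_i^\top Z\omega|$. Using~\eqref{eq:L} and $\E\,\omega\omega^\top=I/3$, we obtain $\Lambda(Z)\le2L\,\E\norm{Z\omega}\le2L\fro{Z}/\sqrt3$.

\paragraph{Part (b).}
Fix a unit, and write $z=Z^\top a_i$, $\sigma=\norm{z}$ and $s=a_i^\top v$. Its value of $\sigma_i$ at the matrix $Z+ve^\top$ is $\sigma_e:=\norm{z+se}$. It suffices to show that
\begin{align}
\label{eq:gain}
\frac16\sum_{e\in\Dirs}(\sigma_e-\sigma)\ge\frac19\,\psi_\sigma(|s|).
\end{align}
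We may assume $s\ne0$. For each of the three pairs $\pm e$, convexity gives $\sigma_e+\sigma_{-e}\ge2\sigma$. For at least one pair we have $\ip{z}{e}^2\le\sigma^2/3$, and for this pair
\begin{align*}
\sigma_e^2\sigma_{-e}^2=(\sigma^2+s^2)^2-4s^2\ip{z}{e}^2\ge\Big(\sigma^2+\frac{s^2}{3}\Big)^2.
\end{align*}
Combining this with $\sigma_e^2+\sigma_{-e}^2=2(\sigma^2+s^2)$ yields
\begin{align*}
\frac{\sigma_e+\sigma_{-e}}{2}-\sigma\ge\sqrt{\sigma^2+\tfrac23s^2}-\sigma\ge\frac{2s^2/3}{2\sigma+|s|}\ge\frac13\,\psi_\sigma(|s|).
\end{align*}
Averaging over the three pairs proves~\eqref{eq:gain}.

\paragraph{Part (c).}
Keep the notation of part (b), and let $g(r):=\bar u_i(a_i^\top x,r)$ for $r\ge0$. This function is $\frac12$-Lipschitz, and for $r>0$,
\begin{align*}
g'(r)=\frac{1}{2r^2}\int_{-r}^rt\,u_i'(a_i^\top x+t)\,dt.
\end{align*}
For $0<r_1<r_2$, splitting the integral at $\pm r_1$ gives
\begin{align*}
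|g'(r_2)-g'(r_1)|\le r_1^2\Big(\frac1{2r_1^2}-\frac1{2r_2^2}\Big)+\frac{r_2^2-r_1^2}{2r_2^2}=1-\frac{r_1^2}{r_2^2}.
\end{align*}
Suppose that $\sigma>0$, and apply this to the pair $\{r,\sigma\}$. If $r>\sigma$, the bound is at most $2(r-\sigma)/r=2\chi_\sigma(r-\sigma)$. If $r=(1-\kappa)\sigma$ with $\kappa\in(0,1)$, it equals $\kappa(2-\kappa)\le\frac94\cdot\frac{\kappa}{1+\kappa}=\frac94\chi_\sigma(\sigma-r)$. In both cases $|g'(r)-g'(\sigma)|\le3\chi_\sigma(|r-\sigma|)$. Integrating from $\sigma$ to $\sigma_e$, and using $|\sigma_e-\sigma|\le|s|$, we arrive at
\begin{align*}
g(\sigma_e)-g(\sigma)\le g'(\sigma)(\sigma_e-\sigma)+3\psi_\sigma(|s|).
\end{align*}
The same inequality holds for $\sigma=0$ with $g'(0):=0$, because then $\sigma_e=|s|=\psi_0(|s|)$. Since $g'(\sigma)\le\frac12$, the bound~\eqref{eq:gain} now implies that
\begin{align*}
\frac16\sum_{e\in\Dirs}\big(g(\sigma_e)-75\sigma_e\big)-\big(g(\sigma)-75\sigma\big)\le\Big(3-\frac{74.5}{9}\Big)\psi_\sigma(|s|)\le-5\,\psi_\sigma(|s|).
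\end{align*}
Summing over the units and using~\eqref{eq:parallelogram} proves (c).

\paragraph{Part (d).}
There is nothing to prove unless $\fro{Z}>\delta/4$. In that case $\Pi(Z)=\kappa Z$ with $\kappa=\delta/(4\fro{Z})<1$. Each $\bar u_i$ is $\frac12$-Lipschitz in its second argument, and so
\begin{align*}
\Phi(x,\kappa Z)-\Phi(x,Z)\le(1-\kappa)\Big(75.5\,\Lambda(Z)-\frac{200L}{\delta}(1+\kappa)\fro{Z}^2\Big).
\end{align*}
By part (a), the first term in parentheses is at most $88L\fro{Z}$. Since $(1+\kappa)\fro{Z}\ge\delta/2$, the subtracted term is at least $100L\fro{Z}$. \qed

\section{Proofs of Lemmas~\ref{lem:chain} and~\ref{lem:finite}}
\label{app:lower}

Let $\zeta$ be a standard normal scalar. Gaussian integration by parts gives
\begin{align}
\label{eq:radial}
\nabla J_R(z)=\gamma_R(\norm{z})\,z,\qquad\text{where}\quad\gamma_R(t):=\mathbb P(t|\zeta|\le R)\in(0,1].
\end{align}
The function $\gamma_R$ is nonincreasing, and $\gamma_R(R)>2/3$. The function $t\gamma_R(t)$ is nondecreasing, being the derivative of the convex function $t\mapsto\E h_R(t\zeta)$. Therefore
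\begin{align}
\label{eq:gamma}
t\,\gamma_R(t)\ge\tfrac23\min\{t,R\}\qquad\text{for all }t\ge0.
\end{align}
Also, $\nabla J_R$ is $1$-Lipschitz, since $0\le h_R''\le1$ and $\E\,\xi\xi^\top=I$.

\subsection{Proof of Lemma~\ref{lem:chain}}

Suppose for a contradiction that a convex combination $\sum_k\lambda_k\nabla F(\theta^k)$, with all $\theta^k\in B(\theta^\circ,\rho)$, has norm at most $2\rho$. Define
\begin{align*}
b:=M^2\sum_k\lambda_k\gamma_{R_1}(\norm{D\theta^k})\qquad\text{and}\qquad\theta:=\frac{M^2}{b}\sum_k\lambda_k\gamma_{R_1}(\norm{D\theta^k})\,\theta^k.
\end{align*}
Then $0<b\le M^2$, and $\theta$ lies in $B(\theta^\circ,\rho)$. By~\eqref{eq:radial}, the first term of~\eqref{eq:F} contributes exactly $bD^\top D\theta$ to the convex combination. The other two terms together have a $2001$-Lipschitz gradient, and $\norm{\theta^k-\theta}\le2\rho$. Writing $\mu:=\gamma_{R_2}(\norm{\theta})$ and $S:=(S_i(\theta_i))_{i=1}^m\in[0,1]^m$, we conclude that
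\begin{align}
\label{eq:stationary}
(bD^\top D+\mu I)\,\theta=S+r,\qquad\text{where}\quad\norm{r}\le5000\rho=5\cdot10^{-5}\sqrt M.
\end{align}

\paragraph{First step: a lower bound on $\mu$.}
Taking the inner product of~\eqref{eq:stationary} with $\theta$ gives $\mu\norm{\theta}\le2\sqrt m<\frac23R_2$. By~\eqref{eq:gamma}, this forces $\norm{\theta}<R_2$. Hence $\mu\in[\frac23,1]$ and $\norm{\theta}\le3\sqrt m$.

\paragraph{Second step: a lower bound on $b$.}
For every $i$, we have $S_i(t)\ge\mu t$ when $t\le1/\mu$, and $S_i(t)\le\mu t$ when $t\ge1/\mu$. Thus $(\mu\theta_i-S_i(\theta_i))(\theta_i-1/\mu)\ge0$. Take the inner product of~\eqref{eq:stationary} with $\theta-\mu^{-1}\mathbf 1$. Since $D\mathbf 1=0$ and $m\le M^5$, we obtain
\begin{align*}
b\norm{D\theta}^2\le4.5\sqrt m\,\norm{r}<M^3/6.
\end{align*}
Note also that $\norm{D\theta^k}\le\norm{D\theta}+4\rho\le\norm{D\theta}+R_1/2$ for every $k$. If we had $\norm{D\theta}\ge R_1/2$, then $\norm{D\theta^k}\le2\norm{D\theta}$, and~\eqref{eq:gamma} would give
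\begin{align*}
b\norm{D\theta}^2\ge M^2\gamma_{R_1}\big(2\norm{D\theta}\big)\norm{D\theta}^2\ge M^2\cdot\frac{R_1}{3}\cdot\frac{R_1}{2}=\frac{M^3}{6}.
\end{align*}
This is impossible, so $\norm{D\theta}<R_1/2$. It follows that $\norm{D\theta^k}\le R_1$ for all $k$, and therefore $b\in[\frac23M^2,M^2]$.

\paragraph{Third step: the inverse matrix.}
The matrix $H:=bD^\top D+\mu I$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative. We claim that
\begin{align}
\label{eq:green}
(H^{-1})_{ij}\ge\frac{\exp(-5)}{3M}\qquad\text{whenever }|i-j|\le2M.
\end{align}
Let $q\in(0,1)$ solve $b(1-q)^2=\mu q$. Fix $j$, and for $i\in\mathbb Z$ set
\begin{align*}
g_i:=\frac{q^{|i-j|}}{2b(1-q)+\mu}.
\end{align*}
Direct substitution shows that $b(2g_i-g_{i-1}-g_{i+1})+\mu g_i$ equals one for $i=j$ and zero otherwise. Since $g_0\le g_1$ and $g_{m+1}\le g_m$, the vector $g=(g_1,\ldots,g_m)$ satisfies $Hg\le e_j$ entrywise, where $e_j$ is the $j$-th coordinate vector. Hence $(H^{-1})_{ij}\ge g_i$.

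Now $1-q\le\sqrt{\mu/b}\le1.25/M\le\frac12$. The denominator of $g_i$ is thus at most $2\sqrt{b\mu}+\mu\le3M$, and $q^{2M}\ge\exp(-4M(1-q))\ge\exp(-5)$. This proves~\eqref{eq:green}.

\paragraph{Fourth step: propagation along the chain.}
Let $\tilde\theta:=H^{-1}S$. By~\eqref{eq:stationary}, we have $\norm{\theta-\tilde\theta}\le\frac32\norm{r}$. The number of indices with $|\theta_i-\tilde\theta_i|>1/2000$ is therefore at most $(3000\norm{r})^2\le M/2$.

Split the indices into $N$ consecutive blocks of length $M$. Call a block \emph{active} if $S_i(\theta_i)=1$ for at least half of its indices. The first block is active by definition. If a block is active, then~\eqref{eq:green} shows that $\tilde\theta_i\ge\exp(-5)/6>1/1000$ throughout the next block. At least half of the indices in that block then have $\theta_i\ge1/2000$, which makes it active too.

By induction, at least $M/2$ of the last $M$ coordinates of $\theta$ are at least $1/2000$. These coordinates of $\theta^\circ$ vanish, so $\norm{\theta-\theta^\circ}\ge\sqrt{M/2}/2000>\rho$. This contradicts $\theta\in B(\theta^\circ,\rho)$. \qed

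\subsection{Proof of Lemma~\ref{lem:finite}}

For $t\ne0$ and any $s$, we have
\begin{align*}
|h_R'(s)-h_R'(t)|\le2R\min\{1,\ |s-t|/|t|\}.
\end{align*}
Indeed, for $|t|\le R$ this holds because $h_R'$ is $1$-Lipschitz and bounded by $R$. For $t>R$, the only nontrivial case is $0\le s<R$, where $R-s\le R(1-s/t)$. The case $t<-R$ is symmetric.

Write $\hat J_R(z):=\E h_R(\hat\xi^\top z)$. Both $\nabla\hat J_R$ and $\nabla J_R$ vanish at the origin. For $z\ne0$ and $\bar z=z/\norm{z}$, the inequality above gives
\begin{align*}
\norm{\nabla\hat J_R(z)-\nabla J_R(z)}\le R\,\E\norm{\hat\xi-\xi}+2R\,\E\bigg[\norm{\xi}\min\Big\{1,\frac{\norm{\hat\xi-\xi}}{|\xi^\top\bar z|}\Big\}\bigg].
\end{align*}
Since $\xi^\top\bar z$ is standard normal, the second moment of the minimum is at most $t+\E\norm{\hat\xi-\xi}^2/t^2$ for every $t>0$. As the grid is refined and widened, $\E\norm{\hat\xi-\xi}^2$ tends to zero. By the Cauchy--Schwarz inequality, the right-hand side then tends to zero uniformly in $z$. This proves the first claim.

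For the second, note that $\hat F(0)=F(0)=0$ and $\rho\le\sqrt m$. Using the first claim, the bound $J_{R_1}\ge0$, and~\eqref{eq:gamma}, we find that
\begin{align*}
\hat F(\theta)\ge F(\theta)-\rho\norm{\theta}\ge J_{R_2}(\theta)-2\sqrt m\,\norm{\theta}\ge\int_0^{\norm{\theta}}\Big(\frac23\min\{t,4\sqrt m\}-2\sqrt m\Big)dt.
\end{align*}
The integrand is negative exactly on $[0,3\sqrt m)$, where it integrates to $-3m$. Hence $\inf\hat F\ge-3m$. \qed

\end{document}
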